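\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{titlesec}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\normalsize\bfseries}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\LS}{\mathcal{L}_S}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{\Large An Elementary Proof of the Interior Optimality Property\\ for Infinite Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An infinite ensemble averages base classifiers over a probability measure.
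Nitanda and Suzuki showed that, for a convex loss, a sufficiently regular stationary measure is optimal within its own support.
Their proof of this {\it interior optimality property} relies on mollification, Neumann problems and uniform Poincar\'e inequalities.
In this paper, we prove it in a few lines from two facts of calculus: a function with zero derivative is locally constant, and a convex function lies above its tangents.
The argument, whose pattern is known for other objectives, needs neither densities nor compactness.
We also show that the property implies both facts in return.
In particular, the support must be connected, as the original proof tacitly assumes.
Finally, we give a short derivation of the convergence rate of stochastic particle gradient descent.
\end{abstract}

\section{Introduction}
Ensemble methods classify an input by a weighted vote of base classifiers.
When these are indexed by a continuous parameter, the weights form a probability measure $\mu$, and training means minimizing an empirical risk $\LS(\mu)$.
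Nitanda and Suzuki \cite{ns2017} proposed to do this by transporting $\mu$ along stochastic gradients, a method they named {\it Stochastic Particle Gradient Descent} (SPGD).

A gradient method can only be expected to find stationary points, so one has to ask how good these are.
The main structural theorem of \cite{ns2017}, Theorem 6 there, gives an answer.
If a stationary measure $\mu_*$ has a continuous density and its support is a compact smooth manifold with boundary, then redistributing mass inside the support cannot lower the risk.

By convexity, it is enough to show that $\int g\,d(\mu-\mu_*)=0$ for a certain function $g$, whereas stationarity gives information about $\nabla g$.
The original proof bridges this gap by working on the measures.
It mollifies both of them, shows that the enlarged support is still a manifold, writes the difference of the densities as a Laplacian by solving a Neumann problem, and integrates by parts.
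The Lax--Milgram theorem and a uniform bound on Poincar\'e constants are then used to remove the mollification.

In this paper, we work on $g$ instead.
This function is constant on the support, so its integral is the same for all probability measures there.
None of the steps just listed is needed.

\subsection*{Contributions}
\begin{itemize}
\item We prove the interior optimality property by elementary calculus (Theorem \ref{thm:main}; the whole proof is in Appendix \ref{app:main}).
The support may be noncompact, of any dimension and only $\cC^1$, and every measure on it is allowed as a competitor.
\item We show that the two facts used in the proof are necessary as well as sufficient (Theorem \ref{thm:converse}).
For disconnected supports, we give a counterexample and show that the conclusion nevertheless holds for both model classes of \cite{ns2017}.
\item We derive the convergence theorem of \cite{ns2017} from Taylor's formula in one real variable, with an explicit constant (Theorem \ref{thm:convergence}).
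\end{itemize}

\subsection*{Related Work}
The convexity inequality that we use is already stated in \cite[Section 3.3]{ns2017}.
Chizat and Bach \cite[Proposition 3.1]{cb2018} characterize global minimizers of related problems through the same function $g$, the first variation.

The idea of passing from stationarity to a constant first variation, and from there to optimality, is not ours.
Peyr\'e's notes \cite{peyre2025} use it for convex functionals and strictly positive densities on a connected domain.
The closest argument that we know is due to D\'iaz Mart\'in and Murphy \cite[Theorem 2, Corollaries 3 and 4]{dm2026}, who treat sliced Wasserstein barycenters when the stationary measure is absolutely continuous with compact convex support.
Choi and Seo \cite[Proposition 4]{cs2026} argue similarly for the sliced Wasserstein loss under full support, adapting a lemma from Bonnotte's thesis.

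These results do not contain the theorem of \cite{ns2017}, and the original proof is the only one of that theorem known to us.
Our proof is much simpler than the original.
Compared with the neighboring arguments above, it dispenses with densities and transport potentials, but it has the same basic steps, and we do not claim a shorter mechanism than theirs.
What we prove instead is that neither of the two underlying facts can be dropped.

The remaining tools are also borrowed.
Analyticity was applied to stationary or optimal measures of neural networks in \cite{mmn2018,ss2019}.
Whitney's example \cite{whitney1935} appears in the mean-field literature in \cite{cb2018,woj2020}.
The summation in our convergence proof is the standard one for nonconvex stochastic gradient descent \cite{gl2013}, and \cite{ns2017} uses it too.

\section{Infinite Ensembles}
In this section, we recall the setting of \cite{ns2017}.
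The parameter space is $\Theta=\R^d$, and $\cP$ is the set of Borel probability measures on it.
We write $\mu(f)=\E_\mu[f]=\int f\,d\mu$.
The support $\supp(\mu)$ is the smallest closed set of full measure.
For a closed set $K$, we put $\cP(K)=\{\mu\in\cP\mid \supp(\mu)\subset K\}$.

Features lie in a Borel set $\cX\subset\R^n$ and labels lie in $\{-1,1\}$.
Base classifiers are given by a Borel function $h:\Theta\times\cX\to[-1,1]$ that is continuous in $x$.
The {\it infinite ensemble} associated with $\mu\in\cP$ is $h_\mu(x)=\E_\mu[h(\theta,x)]$.

\begin{example}[Linear classifiers and neural networks]\label{ex:tanh}
Split the parameter as $\theta=(v,w)\in\R^{d-p}\times\R^p$, where $1\le p\le d$, and let
\[ h(\theta,x)=\tanh\bigl(w^\top\varphi(v,x)\bigr) \]
for a feature map $\varphi$ with values in $\R^p$.
Both examples of \cite{ns2017} have this form: $\varphi$ is the input $x$ for the linear classifier, and it is the last hidden layer for the neural network.
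\end{example}

\section{Optimization Problem}
In this section, we state the main theorem and examine its hypotheses.
Let $S=\{(x_j,y_j)\}_{j=1}^N$ be a dataset, let $\E_S$ be the average over $(x,y)\in S$, and let $l:\R\to\R$ be a loss function.
The problem is
\begin{equation}
\min_{\mu\in\cP}\ \LS(\mu)\overset{\mathrm{def}}{=}\E_S\bigl[l(-yh_\mu(x))\bigr].
\end{equation}
Throughout the paper, $l$ is $\cC^1$ and $h$ is $\cC^1$ in $\theta$.

\subsection{Local Optimality Condition}
For $\mu\in\cP$, define
\begin{align*}
g_\mu(\theta)&=-\E_S\bigl[l'(-yh_\mu(x))\,y\,h(\theta,x)\bigr],\\
s_\mu(\theta,x,y)&=-l'(-yh_\mu(x))\,y\,\nabla_\theta h(\theta,x).
\end{align*}
The function $g_\mu$ is a finite linear combination of the functions $h(\cdot,x_j)$.
Hence it is bounded and $\cC^1$, and $\nabla g_\mu=\E_S[s_\mu(\cdot,x,y)]$.
The local optimality condition of \cite{ns2017}, namely $\|\E_S[s_{\mu_*}(\cdot,x,y)]\|_{L^2(\mu_*)}=0$, therefore reads
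\begin{equation}
\nabla g_{\mu_*}=0\qquad \mu_*\text{-almost everywhere}. \label{eq:stationary}
\end{equation}

\subsection{Interior Optimality Property}
We use only one feature of a $\cC^1$-submanifold $K\subset\Theta$, with or without boundary, and it is part of the definition.
Each point has a neighborhood in $K$ of the form $\psi(B)$, where $B$ is a Euclidean ball or half-ball and $\psi:B\to\Theta$ is $\cC^1$.
We call $\psi$ a local parameterization.

\begin{theorem}[Interior optimality]\label{thm:main}
Let $l$ be convex.
Suppose that $\mu_*\in\cP$ satisfies \eqref{eq:stationary} and that $K=\supp(\mu_*)$ is a $\cC^1$-submanifold of $\Theta$, with or without boundary.
\begin{itemize}
\item[(i)] If $K$ is connected, then $\LS(\mu_*)\le\LS(\mu)$ for every $\mu\in\cP(K)$.
\item[(ii)] In general, this inequality holds for every $\mu\in\cP(K)$ that gives each connected component of $K$ the same mass as $\mu_*$ does.
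\end{itemize}
\end{theorem}

Theorem 6 of \cite{ns2017} makes the same assumptions on $h$ and $l$.
It further requires that $K$ be compact and $\cC^\infty$, that $\mu_*$ have a continuous density, and that $\mu$ either have a continuous density or be supported in the interior of $K$.
Part (i) covers both kinds of competitors at once.

Connectedness is not written in the statement of that theorem.
Its proof uses it, however, both to solve the Neumann problem and in the Poincar\'e--Wirtinger inequality.
The next example shows that ``manifold'' has to be read there as ``connected manifold'', so part (i) gives the theorem at full strength.

\begin{example}[Disconnected support]\label{ex:disconnected}
Let $d=1$ and $l=\exp$, and let $S$ consist of one point with label $-1$.
Put $h(\theta,x)=f(\theta)$, where $f:\R\to[-1,1]$ is smooth, odd and equal to $1$ on $[1,\infty)$.
Then $\LS(\mu)=\exp(\mu(f))$.
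Let $\mu_*$ have the continuous density
\[ q(\theta)=3\max\{0,\,(|\theta|-1)(2-|\theta|)\}. \]
Its support $[-2,-1]\cup[1,2]$ is a compact $\cC^\infty$-manifold with boundary.
Since $f'=0$ there, \eqref{eq:stationary} holds.
By symmetry $\LS(\mu_*)=1$, but the measure with the continuous density $2q\,\mathbf{1}_{\{\theta<0\}}$ has risk $e^{-1}$.
\end{example}

For the concrete models of \cite{ns2017} this obstruction does not arise, and no assumption on the shape of the support is needed.

\begin{proposition}\label{prop:tanh}
Let $l$ be convex and let $h$ be as in Example \ref{ex:tanh}.
If $\mu_*$ has a continuous density and satisfies \eqref{eq:stationary}, then it minimizes $\LS$ over $\cP(\supp(\mu_*))$.
\end{proposition}

\subsection{Necessity of the Two Ingredients}
The proof of Theorem \ref{thm:main}(i) uses one fact about the loss and one about the support.
Both can be recovered from its conclusion.

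\begin{theorem}[Converse]\label{thm:converse}
Let $l$ be nonconstant on $[-1,1]$, and let $\mu_*\in\cP$ have a support $K$ with at least two points.
Then the following statements are equivalent.
\begin{itemize}
\item[(a)] For every choice of $\cX$, $h$ and $S$ for which \eqref{eq:stationary} holds, $\mu_*$ minimizes $\LS$ over $\cP(K)$.
\item[(b)] The loss $l$ is convex on $[-1,1]$, and every $\cC^1$-function on $\Theta$ whose gradient vanishes on $K$ is constant on $K$.
\end{itemize}
\end{theorem}

Thus any proof of the property for general base classifiers also establishes (b), and our proof uses nothing beyond (b).
Note that connectedness of $K$ alone does not suffice.
Whitney \cite{whitney1935} constructed a $\cC^1$-function on $\R^2$ that is not constant on an arc of its critical points, so (a) fails for every measure whose support is that arc.

\section{Stochastic Particle Gradient Descent}
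In this section, we turn to the rate at which SPGD approaches condition \eqref{eq:stationary}.
Given $\mu_0\in\cP$ and a learning rate $\eta>0$, the method \cite[Algorithm 1]{ns2017} draws $(x_k',y_k')$ independently and uniformly from $S$ and sets
\begin{equation}
\mu_{k+1}=\bigl(id-\eta\,s_{\mu_k}(\cdot,x_k',y_k')\bigr)_\sharp\,\mu_k, \label{eq:spgd}
\end{equation}
where $\sharp$ denotes the push-forward.
The loss need not be convex here.
We use Assumption 3 of \cite{ns2017}, with its constants named.

\begin{assumption}\label{as:smooth}
The loss $l$ is $\cC^2$ and $h$ is $\cC^2$ in $\theta$.
On $\Theta\times\cX$, we have $\|\nabla_\theta h\|_2\le B_1$ and $\|\nabla_\theta^2h\|_{\mathrm{op}}\le B_2$.
\end{assumption}

Let $A_1$ and $A_2$ be the maxima of $|l'|$ and $|l''|$ on $[-1,1]$, and fix $G>0$ with
\[ 2G\ge A_1^2B_1^2\,(A_2B_1^2+A_1B_2). \]

\begin{lemma}[Descent]\label{lem:descent}
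Under Assumption \ref{as:smooth}, every $\mu\in\cP$ and every $\eta>0$ satisfy
\[ \E_S\Bigl[\LS\bigl((id-\eta\,s_\mu(\cdot,x,y))_\sharp\mu\bigr)\Bigr]\le\LS(\mu)-\eta\|\nabla g_\mu\|_{L^2(\mu)}^2+\eta^2G. \]
\end{lemma}

\begin{theorem}[Convergence]\label{thm:convergence}
Let Assumption \ref{as:smooth} hold, and put $\Delta=\LS(\mu_0)-\inf_{\mathcal{Q}}\LS$, where $\mathcal{Q}\subset\cP$ is any set containing all possible iterates of \eqref{eq:spgd}.
If $\epsilon>0$ and $0<\eta\le\epsilon/(2G)$, then
\[ \E\bigl[\|\nabla g_{\mu_k}\|_{L^2(\mu_k)}^2\bigr]\le\epsilon\qquad\text{for some } k\le\frac{2\Delta}{\epsilon\eta}. \]
\end{theorem}

This is Theorem 7 of \cite{ns2017} with an explicit $G$.
The additional bound $\eta\le\eta_0$ and the finite second moment of $\mu_0$ assumed there are not needed.

\section{Conclusion}
The interior optimality property follows from the constancy of $g_{\mu_*}$ on the support and the tangent inequality for the loss, and it implies both.
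No partial differential equation is involved.
The convergence rate of SPGD likewise needs only calculus in one variable.

\clearpage
\appendix
\part*{\Large Appendix}

\section{Interior Optimality Property}\label{app:main}
This section contains the complete proof of the main theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $g=g_{\mu_*}$.
The set $\{\nabla g=0\}$ is closed and has full $\mu_*$-measure, so it contains $K$.
For each local parameterization $\psi:B\to K$, the function $g\circ\psi$ therefore has zero derivative on the convex set $B$ and is constant.
Thus $g$ is locally constant on $K$.

Apply $l(b)-l(a)\ge l'(a)(b-a)$ with $a=-yh_{\mu_*}(x)$ and $b=-yh_\mu(x)$, and average over $S$:
\begin{equation}
\LS(\mu)-\LS(\mu_*)\ \ge\ \mu(g)-\mu_*(g). \label{eq:tangent}
\end{equation}
If $K$ is connected, then $g$ equals a single constant $c$ on $K$, and the right-hand side is $c-c=0$.
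This proves (i).

In general, $g$ equals a constant $c_i$ on each component $K_i$.
The components are open in $K$, so there are countably many, and the right-hand side is $\sum_ic_i(\mu(K_i)-\mu_*(K_i))=0$.
This proves (ii).
\end{proof}

\section{Role of the Assumptions}
This section proves the two complements to Theorem \ref{thm:main}.
Neither is used in the proof above.

\begin{proof}[Proof of Proposition \ref{prop:tanh}]
Let $q$ be the density of $\mu_*$ and let $g=g_{\mu_*}$.
The set $U=\{q>0\}$ is open, its closure is $K=\supp(\mu_*)$, and $\nabla g=0$ on $K$ as before.
Fix $(v,w)\in U$.
The function $u\mapsto g(v,u)$ is a linear combination of the functions $\tanh(u^\top\varphi(v,x_j))$, so it is real-analytic on $\R^p$ and vanishes at $u=0$.
It is constant near $w$, hence on all of $\R^p$ by the identity theorem.
Therefore $g(v,w)=0$.
By continuity $g=0$ on $K$.
Inequality \eqref{eq:tangent}, which used only the convexity of $l$, now gives the claim.
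\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Assume (b) and \eqref{eq:stationary}.
Then $\nabla g_{\mu_*}$ vanishes on $K$, so $g_{\mu_*}$ is constant there.
Inequality \eqref{eq:tangent} evaluates $l$ only on $[-1,1]$, so it is valid and yields (a).

Now assume (a).
We begin with two observations.
First, any $\cC^1$-functions $m_1,\dots,m_N:\Theta\to[-1,1]$ define an instance of the problem.
Indeed, for $\cX=\{1,\dots,N\}$, $S=\{(j,-1)\}_{j=1}^N$ and $h(\theta,j)=m_j(\theta)$, we have
\[ \LS(\mu)=\frac1N\sum_{j=1}^Nl(\mu(m_j)),\qquad g_\mu=\frac1N\sum_{j=1}^Nl'(\mu(m_j))\,m_j. \]
Second, let $f$ be a $\cC^1$-function that is not constant on $K$, and put $\tilde f=\tanh f-\mu_*(\tanh f)$.
This function is bounded, has the same critical points as $f$, and satisfies $\mu_*(\tilde f)=0$.
It takes both signs on $K$, since otherwise it would vanish $\mu_*$-almost everywhere and hence on $K$.

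{\it Constancy.}
Suppose that $\nabla f=0$ on $K$ but $f$ is not constant on $K$.
Choose $a\in(-1,1)$ with $l'(a)\ne0$, and then $\theta_0\in K$ with $l'(a)\tilde f(\theta_0)<0$.
Take $N=1$ and $m_1=a+t\tilde f$.
For small $t>0$, this function has values in $[-1,1]$, condition \eqref{eq:stationary} holds, and
\[ \LS(\delta_{\theta_0})=l\bigl(a+t\tilde f(\theta_0)\bigr)<l(a)=\LS(\mu_*). \]
This contradicts (a).

{\it Convexity.}
Since $K$ has two points, some coordinate function $f$ is not constant on it.
Choose $\theta_0\in K$ with $\tilde f(\theta_0)>0$, and put $u=\tilde f/\tilde f(\theta_0)$ and $R=\sup_\Theta|u|$.
For $|a|+R|t|\le1$, take $N=2$, $m_1=a+tu$ and $m_2=a-tu$.
Then $g_{\mu_*}=a\,l'(a)$ is constant, so \eqref{eq:stationary} holds.
Comparing $\mu_*$ with $\delta_{\theta_0}$ by (a) gives
\[ 2\,l(a)\le l(a+t)+l(a-t). \]
Hence $l$ is midpoint convex on a small interval around each point of $(-1,1)$.
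Being continuous, it is convex on each such interval.
So $l'$ is nondecreasing on $(-1,1)$, and $l$ is convex on $[-1,1]$.
\end{proof}

\section{Convergence Analysis}
This section proves the results on SPGD.

\begin{proof}[Proof of Lemma \ref{lem:descent}]
Fix $(x',y')\in S$ and put $\xi=-s_\mu(\cdot,x',y')$, so that $\|\xi(\theta)\|_2\le A_1B_1$ for all $\theta$.
For $t\in\R$, define
\[ z_j(t)=-y_j\E_\mu\bigl[h(\theta+t\xi(\theta),x_j)\bigr],\qquad F(t)=\frac1N\sum_{j=1}^Nl(z_j(t)). \]
Then $F(t)=\LS((id+t\xi)_\sharp\mu)$.
By dominated convergence each $z_j$ is $\cC^2$, with
\[ |z_j|\le1,\qquad |z_j'|\le A_1B_1^2,\qquad |z_j''|\le A_1^2B_1^2B_2. \]
The chain rule gives $F'(0)=\E_\mu[\nabla g_\mu^\top\xi]$ and
\[ |F''|\le A_2\,(A_1B_1^2)^2+A_1\cdot A_1^2B_1^2B_2\le2G. \]
By Taylor's formula, $F(\eta)\le\LS(\mu)+\eta\,\E_\mu[\nabla g_\mu^\top\xi]+\eta^2G$.
Averaging over $(x',y')\in S$ replaces $\xi$ on the right by $-\nabla g_\mu$, which is the claim.
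\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convergence}]
Let $T=\lfloor2\Delta/(\epsilon\eta)\rfloor+1$.
Apply Lemma \ref{lem:descent} to $\mu_k$, average over the finitely many sample histories, and sum over $k=0,\dots,T-1$.
The risks telescope, and we obtain
\[ \frac1T\sum_{k=0}^{T-1}\E\bigl[\|\nabla g_{\mu_k}\|_{L^2(\mu_k)}^2\bigr]\le\frac{\Delta}{\eta T}+\eta G\le\frac\epsilon2+\frac\epsilon2. \]
Some term of the sum is therefore at most $\epsilon$, and its index satisfies $k\le T-1\le2\Delta/(\epsilon\eta)$.
\end{proof}

\end{document}
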